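# Entropy and covariance in strongly Rayleigh sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,\dots,X_N$ be a strongly Rayleigh family of 0-1 random variables with means $\pi_i\le 1-\varepsilon$. Let $D$ be the amount by which its entropy falls short of that of independent variables with the same means. We show that, up to constant factors depending only on $\varepsilon$,
$$D\asymp\min_{B}\Big\{\log\frac1{\det C_B}+\sum_{i\notin B}\pi_i\Big\},$$
where $C_B$ is the correlation matrix of $(X_i)_{i\in B}$. The first and second order inclusion probabilities thus determine the order of $D$, which can also be computed from a convex program. For strongly Rayleigh fixed size designs with $\pi_i\in[\varepsilon,1-\varepsilon]$ that satisfy Hájek's approximation we find the sharp constants: $D/\log N$ lies asymptotically between $1/2$ and $3/2$, and both values occur. We also find the growth rate of the torsion of random $d$-dimensional hypertrees up to a term of exact order $d^{-2}$. Finally we show that pivotal sampling in random order need not be strongly Rayleigh, contrary to a conjecture of Brändén and Jonasson.

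*AMS Subject classification:* 60E15, 62D05, 94A17

*Key words and phrases:* determinantal measure, entropy, Hájek's approximation, pivotal sampling, Rayleigh property

*Short title:* Entropy in strongly Rayleigh sampling

## 1 Introduction

A sampling design on a population $[N]=\{1,\dots,N\}$ is the law of a vector $X\in\{0,1\}^N$ of inclusion indicators. The precision of the Horvitz-Thompson estimator depends on the design only through $\pi_i=\mathbb P(X_i=1)$ and $\pi_{ij}=\mathbb P(X_i=X_j=1)$. One would also like the design to have high entropy, since the usual approximations for unequal probability sampling are justified by closeness to the design of maximal entropy; see Hájek (1964, 1981) and Berger (1998). Entropy, however, is a sum over exponentially many samples and can seldom be computed.

Brändén & Jonasson (2012) proved that conditional Poisson, Sampford, Pareto and pivotal sampling are all strongly Rayleigh, with the aim of replacing separate analyses of these methods by a single one. High entropy is among their requirements for a good design, but the strong Rayleigh property does not guarantee it: the class contains both the design of maximal entropy and the most finely stratified ones. This raises the question of whether the entropy of a strongly Rayleigh design can be read off from the $\pi_i$ and $\pi_{ij}$.

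For general designs it cannot. A uniformly chosen block of a Hadamard design has the same $\pi_i$ and $\pi_{ij}$ as a simple random sample, but its entropy is $\log N$ rather than of order $N$.

Here we show that for strongly Rayleigh designs with inclusion probabilities bounded away from one, the entropy lost relative to Poisson sampling is determined up to a constant factor. The eigenvalues of the correlation matrix of $X$ are ratios of variances under the design to variances under Poisson sampling. Our formula therefore says that the entropy lost is proportional to the logarithm of the total precision gained, after some units have been discarded at the price $\pi_i$ each.

The closest earlier results that we know of are the following. Anari *et al.* (2018) proved that the entropy of a strongly Rayleigh measure is at least half the sum of the marginal entropies. This leaves the loss undetermined on a scale from zero to the sample size. Alishahi & Barzegar (2020) gave a lower bound for the entropy in terms of the roots of a kernel polynomial, and showed that the population can be split into a few parts on each of which the loss per unit is small. Lyons & Steif (2003) bounded the entropy of stationary determinantal processes, and Chauvet (2012) computed it for ordered pivotal sampling with equal probabilities.

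Our proof reveals the sample one unit at a time and follows the covariance matrix. This idea comes from the theory of localization schemes, see Chen & Eldan (2022), and Eldan (2020) relates the entropy spent in such a scheme to a determinant. What is new is a corrected log-determinant that decreases in expectation although the covariances fluctuate.

## 2 Entropy and generating polynomials

The family $X$ is *strongly Rayleigh* (SR) if its generating polynomial $F(z)=\mathbb E[z^X]$ is *stable*, that is, has no zero with $\Im z_i>0$ for all $i$. We use the following known facts.

**Proposition 1**

(a) (Brändén (2007)) *A real multi-affine stable polynomial satisfies $\partial_iF\,\partial_jF\ge F\,\partial_i\partial_jF$ at all real points.*

(b) (Borcea *et al.* (2009)) *SR families are negatively associated. The class is closed under taking subfamilies, replacing $X$ by $1-X$, and conditioning on a coordinate or on $\sum_iX_i$. It contains the determinantal measures with Hermitian kernel.*

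(c) (Gårding (1959); Borcea *et al.* (2009), Theorem 4.5) *If $F$ is stable with nonnegative coefficients, then the positive orthant lies in an open convex set on which $F>0$ and on whose boundary $F=0$.*

The set in (c) is a section of the hyperbolicity cone of the homogenization of $F$.

Write $v_i=\pi_i(1-\pi_i)$, $\pi(B)=\sum_{i\in B}\pi_i$ and $n=\pi([N])$. Let $c_{ij}=\pi_i\pi_j-\pi_{ij}\ge0$ for $i\ne j$, and $c_{ii}=0$. The correlation matrix is $I-R$, where $R_{ij}=c_{ij}/\sqrt{v_iv_j}$. With $H$ the Shannon entropy, the *entropy deficit* is
$$D=\sum_iH(X_i)-H(X).$$
It equals the relative entropy of the design with respect to Poisson sampling with the same $\pi_i$.

**Definition 1** *For $B\subseteq[N]$ and $y\in[0,\infty)^N$ put*
$$f(B)=-\log\det(I-R_B),\qquad L(y)=-\log\det\big(I-R\,\mathrm{diag}(e^{-y_i})\big),$$
*with the value $\infty$ when the determinant vanishes, and let*
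$$\Psi=\min_B\{f(B)+\pi(B^c)\},\qquad \Lambda=\min_y\Big\{L(y)+\sum_i\pi_iy_i\Big\}.$$

We write $\lesssim$ and $\asymp$ for inequalities that hold up to factors depending only on $\varepsilon$. Our main theorem is the following.

**Theorem 1** *Let $X$ be strongly Rayleigh with $0<\pi_i\le1-\varepsilon$ for all $i$. Then*
$$D\asymp\Psi\asymp\Lambda .$$
*The function $L$ is convex. Moreover $D\asymp f(B)+\pi(B^c)$ for every $B$ at which this quantity is finite and cannot be lowered by adding or removing one unit.*

Remark. The constants do not depend on $N$ or on $\min_i\pi_i$, and the sample size may be random. They must depend on $\varepsilon$: if $N=2$ and $X_1+X_2=1$, then $\Psi\le\pi_1$, while $D\sim\pi_1\log(1/\pi_1)$ as $\pi_1\to0$.

Stability enters through the next proposition, which describes the effect of revealing one unit. We write $\preceq$ for the positive semidefinite order.

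**Proposition 2** *Let $X$ be SR on a finite set $U$, with means $p_i$, variances $w_i$ and covariance matrix $\Sigma$. Put $c_{ij}=-\Sigma_{ij}$ for $i\ne j$. Fix $k$ with $w_k>0$, and let $\xi=X_k-p_k$ and $b_i=c_{ik}/w_k$ for $i\neq k$. Let $\Gamma$ be the covariance matrix of $X_{U\setminus k}$ given $X_k=1$ minus that given $X_k=0$. Given $X_k$, the other units have means and covariances*
$$p'=p-\xi b,\qquad \Sigma'=\Sigma-w_kbb^T+\xi\Gamma. \tag{1}$$
*Furthermore*
$$\pm\Gamma\preceq \mathrm{diag}(b)-bb^T,\qquad \sum_ib_i\le1, \tag{2}$$
$$|\Gamma_{ij}|\le2\sqrt{c_{ij}b_ib_j}+b_ib_j\qquad(i\ne j). \tag{3}$$
*If $X$ is determinantal with a real symmetric kernel, then also $|\Gamma_{ij}|\ge2\sqrt{c_{ij}b_ib_j}-b_ib_j$.*

*Proof.* Every function of $X_k$ is affine in $\xi$, so (1) follows from the law of total covariance.

Write $F=F_0+z_kF_1$ and $\varrho=F_0/F_1$. Above a positive point $(z_i)_{i\neq k}$, the convex set of Proposition 1(c) is given by $z_k>-\varrho$. Hence $\varrho$ is concave on the positive orthant. At $h=0$, the function $\log\varrho(e^h)$ has gradient $b$ and Hessian $-\Gamma$. Concavity of $\varrho$ at $(1,\dots,1)$ therefore reads $-\Gamma+bb^T-\mathrm{diag}(b)\preceq0$. Passing to $1-X$ preserves $b$ and changes the sign of $\Gamma$. This gives the first part of (2). Testing $\mathrm{diag}(b)-bb^T\succeq0$ on the all-ones vector gives the second, which also appears in Ghosh *et al.* (2017).

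The polynomial $\mathbb E\prod_{l\in\{i,j,k\}}(1+z_l(X_l-p_l))$ is stable. Indeed, up to nonvanishing factors it arises from a generating polynomial by the substitutions $z_l\mapsto(1+(1-p_l)z_l)/(1-p_lz_l)$, which preserve the upper half-plane. Let $\kappa$ be its coefficient of $z_iz_jz_k$. Proposition 1(a) at $z_i=z_j=0$ says that $c_{ik}c_{jk}z_k^2-\kappa z_k+c_{ij}\ge0$ for all real $z_k$. Hence $\kappa^2\le4c_{ij}c_{ik}c_{jk}$. For a real symmetric kernel $K$ equality holds, since $\kappa=2K_{ij}K_{jk}K_{ki}$ and $c_{ij}=K_{ij}^2$. Finally (1) gives $\kappa=w_k\Gamma_{ij}+w_k(1-2p_k)b_ib_j$. $\square$

## 3 The lower bound and the convex program

By (2), the matrix $P_{ij}=c_{ij}/v_i$ is substochastic, and it is similar to $R$. The *weight* of a walk is the product of the $P_{ij}$ over its steps. We shall use the expansion $-\log\det(I-A)=\sum_l\mathrm{tr}(A^l)/l$ as a sum over closed walks.

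Throughout this section, $B$ is a local minimizer as in Theorem 1. Let $g(i,j)$ be the total weight of the walks from $i$ to $j$ of positive length whose intermediate vertices lie in $B$. We claim that
$$g(i,j)\le C_0v_j\quad\text{for all } i,j\in[N],\qquad C_0=5\varepsilon^{-2}. \tag{4}$$

First, $c_{ij}\le\pi_i\pi_j$ gives $P_{ij}\le\varepsilon^{-2}v_j$. Put $G=(I-R_B)^{-1}$ and $K=G-I-R_B=R_B^2G\succeq0$. For $j\in B$ we have $\log G_{jj}=f(B)-f(B\setminus j)\le\pi_j$. Thus $K_{jj}\le2\pi_j$ and $K_{ij}\le2\sqrt{\pi_i\pi_j}$. For $i,j\in B$ it follows that
$$g(i,j)=(R_B+K)_{ij}\sqrt{v_j/v_i}\le3\varepsilon^{-2}v_j.$$
Splitting off the first step gives the constant $4\varepsilon^{-2}$ when only $j$ is in $B$. The symmetry $v_ig(i,j)=v_jg(j,i)$ gives the same when only $i$ is in $B$. Splitting off the first step once more proves (4).

For $S\subseteq B$ and $k\notin S$, let $a(k,S)$ be the weight of the walks from $k$ to $k$ of positive length with intermediate vertices in $S$. By the Schur complement formula,
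$$f(S\cup k)-f(S)=-\log(1-a(k,S)).$$
Local optimality therefore gives
$$a(k,S)\ge\tfrac12\big(f(S\cup k)-f(S)\big)\ \ (k\in B),\qquad a(k,B)\ge\tfrac12\pi_k\ \ (k\notin B). \tag{5}$$
In the first case we used that the increment increases with $S$, and so is at most $\pi_k\le1$.

*Proof that $D\gtrsim f(B)+\pi(B^c)$.* We show that the mutual information satisfies $I(X_k;X_S)\gtrsim a(k,S)$. Let $b=(P_{kj})_{j\in S}$, $\varphi=\Sigma_S^{-1}b$ and $\Delta=b^T\varphi=a(k,S)/v_k$. The number $v_j\varphi_j$ is the weight of the walks from $k$ to $j$ through $S$. By (4), $0\le\varphi_j\le C_0$, and hence $\Delta\le C_0$.

The variable $Y=\sum_{j\in S}\varphi_j(X_j-\pi_j)$ has mean $0$ and variance $\Delta$. By (1) and (2), given $X_k=1$ it has mean $-(1-\pi_k)\Delta$ and variance at most $\Delta+\sum_jb_j\varphi_j^2\le(1+C_0)\Delta$. Let $\nu$ and $\nu_1$ be the unconditional and conditional laws of $X_S$. By the Cauchy-Schwarz inequality,
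$$\varepsilon^2\Delta^2\le\Big(\sum Y(\nu_1-\nu)\Big)^2\le4(1+C_0)\Delta\sum(\sqrt{\nu_1}-\sqrt\nu)^2 .$$
The last sum is at most $\mathrm{KL}(\nu_1\|\nu)$. Thus $I(X_k;X_S)\ge\pi_k\mathrm{KL}(\nu_1\|\nu)\gtrsim a(k,S)$.

Now list the units with those of $B$ first. Then $D=\sum_kI(X_k;X_1,\dots,X_{k-1})$, and (5) finishes the proof. $\square$

*Proof that $\Psi\asymp\Lambda$.* Let $B$ be a global minimizer. The closed walk expansion writes $L$ as a sum of exponentials of linear functions, so $L$ is convex and decreasing. Let $y^*$ equal $\log2$ on $B^c$ and $0$ on $B$, so that each visit to $B^c$ halves the weight of a walk. Cut a walk at its visits to $B^c$ and use (4) and $\sum_{j\notin B}g(i,j)\le1$. This shows that the modified weight of all walks from $i$ to $i$ of positive length is at most $2C_0v_i$. In other words,
$$0\le-\partial_iL(y^*)\le2C_0\pi_i.$$

The difference $L(y^*)-f(B)$ is the contribution of the closed walks that meet $B^c$, so it is at most $2C_0\pi(B^c)$. This proves $\Lambda\lesssim\Psi$. The walks that meet $B^c$ exactly once contribute $\frac12\sum_{k\notin B}a(k,B)\ge\frac14\pi(B^c)$, so $L(y^*)\ge\Psi/4$. By monotonicity and convexity, for every $y\ge0$,
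$$L(y)\ge L(y+y^*)\ge\tfrac14\Psi-2C_0\sum_i\pi_iy_i .$$
Hence $\Lambda\gtrsim\Psi$. $\square$

## 4 The upper bound

For a positive definite matrix $\Sigma$ with diagonal $(w_i)$, let $C=I-R$ be its rescaling to unit diagonal, and define
$$\Phi(\Sigma)=-\log\det(I-R)-\tfrac13\,\mathrm{tr}R^2 .$$
Put $G=C^{-1}$, $K=G-I-R=R^2G$, $r_i=(R^2)_{ii}$ and $t_i=(R^3)_{ii}$.

Suppose that the off-diagonal entries of $\Sigma$ are nonpositive. Then $R$ has nonnegative entries, $\|R\|<1$, and
$$\Phi=\tfrac16\mathrm{tr}R^2+\sum_{l\ge3}\tfrac1l\,\mathrm{tr}R^l\ge0 .$$
Comparing with the expansion of $-\log\det(I-R)$, we see that *deleting the index $i$ lowers $\Phi$ by at least $\frac13\log(1+K_{ii})$*. Also $t_i\le r_i\le K_{ii}$ and $R^2\preceq2K$.

Given $\delta>0$, call $\Sigma$ *flat* if $K_{ii}\le\delta^3w_i$ for all $i$.

**Proposition 3** *Let $\delta$ be smaller than a suitable absolute constant, and let $X$ be as in Proposition 2. Suppose that $A\subseteq U$ is nonempty and that $\Sigma_A$ is positive definite and flat. Then there is a $k\in A$ such that, with*
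$$A'=\{i\in A\setminus k:\ |\xi|b_i\le\delta w_i\},$$
*the matrix $\Sigma'_{A'}$ is positive definite for both values of $X_k$, and*
$$\mathbb E\,\Phi(\Sigma'_{A'})\le\Phi(\Sigma_A)-\tfrac14r_k .$$

*Proof.* All matrices are indexed by $A$, with $b$ and $\Gamma$ extended by zeros at $k$. Implied constants are absolute, $\|\cdot\|_2$ is the Hilbert-Schmidt norm, and a superscript $\circ$ denotes the off-diagonal part. By (1), $\Sigma'$ is obtained by adding $\xi\Gamma$ and then taking the Schur complement at $k$. We estimate the two effects in turn.

*Step 1: the choice of $k$.* Let $W=\mathrm{diag}(w_i)$ and
$$\Xi=\xi W^{-1/2}\Gamma W^{-1/2},\qquad \Omega=|\xi|W^{-1/2}(\mathrm{diag}(b)-bb^T)W^{-1/2}.$$
By (2), $\pm\Xi\preceq\Omega\preceq\mathrm{diag}(|\xi|b_i/w_i)$. In particular $\Xi=\Omega^{1/2}J\Omega^{1/2}$ with $\|J\|\le1$. Put
$$\alpha=\mathrm{tr}K\Omega,\qquad \beta=\xi^2\sum_i b_i^2/w_i=\xi^2r_k/w_k,\qquad\zeta=\alpha+\beta .$$
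Flatness gives $\alpha,\beta\le\delta^3$, and $\mathbb E\beta=r_k$. Since $\mathbb E|\xi|=2w_k$, the sum of $\mathbb E\Omega$ over all $k\in A$ is $\preceq2(I-R^2)$. Therefore
$$\sum_k\mathbb E\alpha\le2\,\mathrm{tr}K(I-R^2)=2\,\mathrm{tr}R^2(I+R)\le4\sum_kr_k .$$
Choose $k$ with $\mathbb E\alpha\le4r_k$. Then $\mathbb E\zeta\le5r_k$.

By (3), $\|\Xi^\circ\|_2\le2(\xi^2t_k/w_k)^{1/2}+(\delta^3\beta)^{1/2}$. Hence
$$\|\Xi^\circ\|_2^2=O(\beta),\qquad \mathbb E\|\Xi^\circ\|_2^2\le4t_k+O(\delta r_k). \tag{6}$$

*Step 2: truncation.* Let $O_k=A\setminus(A'\cup k)$, let $\bar\Pi$ be the coordinate projection onto $O_k$, and put $\Pi=I-\bar\Pi$. By the definition of $A'$,
$$\sum_{i\in O_k}w_i\le\beta/\delta^2,\qquad\sum_{i\in O_k}|\xi|b_i\le\beta/\delta. \tag{7}$$
It follows that $\mathrm{tr}K\bar\Pi\Omega\bar\Pi\le\delta^2\beta$, and hence $\mathrm{tr}K\Pi\Omega\Pi\le2\zeta$. Put $E=\Pi\Xi\Pi$ and let $\Delta$ be its diagonal part. Since $\Pi\Omega\Pi\preceq\delta I$, we have $\|E\|\le\delta$ and
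$$\|EK^{1/2}\|_2^2\le2\delta\zeta,\qquad\|K^{1/2}EK^{1/2}\|_2\le2\zeta,\qquad\|\Delta K^{1/2}\|_2^2=\sum_iE_{ii}^2K_{ii}\le\delta^3\beta .$$
Call a matrix *small* if its Hilbert-Schmidt norm is $O(\sqrt{\delta\zeta})$. The three matrices above are small. If $VK^{1/2}$ is small, then so is $VR$, because $R^2\preceq 2K$.

*Step 3: adding $E$.* Write $S=(I+\Delta)^{-1/2}=I+\Theta$. Then $\Theta=-\Delta/2+O(\Delta^2)$ entrywise, and $\Theta K^{1/2}$ is small. The rescaling of $C+E$ to unit diagonal is $C+Z$, where
$$Z=SES+\Theta C+C\Theta+\Theta C\Theta=SE^\circ S-(\Theta R+R\Theta+\Theta R\Theta).$$
Thus $\|Z\|=O(\delta)$, and the second expression shows that $Z-E^\circ$ is small. The first shows that $ZK^{1/2}$ and $K^{1/2}ZK^{1/2}$ are small; here we use that $C$ commutes with $K$ and that $\|CK^{1/2}\|\le\sqrt2$. Expanding $G=I+R+K$ gives
$$\mathrm{tr}\,GZGZ=\|Z\|_2^2+O(\sqrt\delta\,\zeta)=\|E^\circ\|_2^2+O(\sqrt\delta\,\zeta).$$
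This is $O(\zeta)=O(\delta^3)$. So $C+Z$ is positive definite, and we may expand $\log\det(I+GZ)$ to second order with error $O(\zeta^{3/2})$. As $\mathrm{tr}Z=0$,
$$\Phi(C+E)-\Phi(C)=-\mathrm{tr}KZ-\tfrac13\mathrm{tr}RZ+\tfrac16\|E^\circ\|_2^2+O(\sqrt\delta\,\zeta). \tag{8}$$

*Step 4: the linear term.* The two expressions for $Z$, together with $KC=R^2$, give
$$\mathrm{tr}KZ=\mathrm{tr}KE+2\,\mathrm{tr}R^2\Theta+O(\delta\zeta),\qquad \mathrm{tr}RZ=\mathrm{tr}RE-2\,\mathrm{tr}R^2\Theta+O(\sqrt\delta\,\zeta).$$
Also $2\,\mathrm{tr}R^2\Theta=-\sum_ir_iE_{ii}+O(\delta^3\beta)$. Hence the first two terms on the right of (8) equal $\ell(E)+O(\sqrt\delta\,\zeta)$, where
$$\ell(E)=-\mathrm{tr}KE-\tfrac13\mathrm{tr}RE+\tfrac23\sum_ir_iE_{ii}.$$
We may replace $E$ by $\Xi$ here at a further cost of $O(\sqrt\delta\,\zeta)$. Indeed $\Xi-E=\bar\Pi\Xi+\Pi\Xi\bar\Pi$, so Step 2 and the Cauchy-Schwarz inequality give
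$$|\mathrm{tr}K(\Xi-E)|=O(\delta\zeta),\qquad|\mathrm{tr}R(\Xi-E)|\le2\|\bar\Pi R\|_2\|\Xi^\circ\|_2=O(\sqrt\delta\,\beta),$$
and $\sum_{i\in O_k}r_i|\Xi_{ii}|\le\delta^2\beta$. Since $\Xi$ is $\xi$ times a fixed matrix, $\mathbb E\ell(\Xi)=0$. By (6) and (8),
$$\mathbb E\Phi(C+E)\le\Phi(C)+\tfrac23t_k+O(\sqrt\delta\,r_k). \tag{9}$$

*Step 5: eliminating $k$.* Let $\tilde R=R-Z$. Its $k$th column is $a=SRe_k$, so $|a|^2=r_k+O(\delta r_k)$ and $a^T\tilde Ra=t_k+O(\delta r_k)$. The Schur complement of $I-\tilde R$ at $k$ has the same determinant as $I-\tilde R$. Its diagonal entries are $1-a_i^2$ and its off-diagonal entries are $-\tilde R_{ij}-a_ia_j$. After rescaling, the first term of $\Phi$ has therefore decreased by at least $|a|^2$, and the new value of $\mathrm{tr}R^2$ is at least $\mathrm{tr}\tilde R^2-2|a|^2+2a^T\tilde Ra$. So this step changes $\Phi$ by at most
$$-\tfrac13|a|^2-\tfrac23a^T\tilde Ra=-\tfrac13r_k-\tfrac23t_k+O(\delta r_k).$$
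The term in $t_k$ cancels the one in (9).

Up to rescaling, the matrix obtained is $\Sigma-w_kbb^T+\xi\Pi\Gamma\Pi$ on $A\setminus k$. It agrees with $\Sigma'$ on $A'\times A'$ and with $\Sigma-w_kbb^T$ elsewhere, so its off-diagonal entries are nonpositive. Deleting $O_k$ therefore does not increase $\Phi$. The total expected change is at most $-\frac13r_k+O(\sqrt\delta\,r_k)$. $\square$

*Proof that $D\lesssim\Psi$.* Fix any $B$ with $f(B)<\infty$ and put $\Psi_B=f(B)+\pi(B^c)$. Row $i$ of the original matrix $R$ has squared length at most $\varepsilon^{-2}\sum_jc_{ij}\le\varepsilon^{-2}\pi_i$. Hence
$$M:=\sum_{i\ne j}\frac{c_{ij}^2}{v_iv_j}\le2f(B)+2\varepsilon^{-2}\pi(B^c)\lesssim\Psi_B. \tag{10}$$

Let $\lambda=8/\varepsilon$, and take $\delta$ as in Proposition 3 with $3\lambda^2\delta^3\le1/4$. We reveal units one at a time. From now on $p_i,w_i,c_{ij},\Sigma$ refer to the current conditional law on the set $U$ of unrevealed units, and $u_i$ is the largest value that $p_i$ has taken so far. An unrevealed unit is either *active* or *frozen*, and frozen units are never revealed. The active set $A$ is initially $B$. Repeat the following steps.

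1. Freeze every active $i$ with $|p_i-\pi_i|>\varepsilon\pi_i/2$.
2. While $\Sigma_A$ is not flat, freeze a unit that violates flatness.
3. If $A$ is empty, stop. Otherwise reveal the unit $k$ of Proposition 3 and freeze the active units outside $A'$.

In steps 2 and 3, active units have $w_i\ge\varepsilon\pi_i/4$ and $u_i\le2\pi_i\le\lambda w_i$.

The potential $\Phi(\Sigma_A)$ is nonnegative and initially at most $f(B)$. Step 1 does not increase it. Freezing $i$ in step 2 lowers it by at least $\delta^3w_i/6$, and step 3 lowers it by at least $r_k/4$ in expectation. Together with (7) this gives
$$\mathbb E\sum_{\text{rounds}}r_k\le4f(B),\qquad \mathbb E\,\pi(\text{units frozen in steps 2 and 3})\lesssim f(B). \tag{11}$$

Next we control the movement of all the $p_i$, including the frozen ones. Let
$$Q_{ij}=\frac{c_{ij}}{\sqrt{u_iu_j}}\quad(i,j\in U),\qquad s_j=\sum_{i\in U}Q_{ij}^2,\qquad T=\sum_{j\in A}s_j.$$
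By (2), $\|Q\|\le1$. Initially $T\le M$, and neither freezing a unit nor increasing some $u_i$ increases $T$. When $k$ is revealed, (1) and (3) give
$$\mathbb E(c'_{ij})^2=(c_{ij}+w_kb_ib_j)^2+w_k\Gamma_{ij}^2\le c_{ij}^2+10w_kc_{ij}b_ib_j+3w_kb_i^2b_j^2 .$$
Since $\sum_{j\in A}Q_{jk}^2\le r_k\le\delta^3w_k$, the expected change of $T$ is at most
$$-s_k+10\lambda\sqrt{s_kr_k}+3\lambda^2\delta^3s_k\le-\tfrac12s_k+100\lambda^2r_k .$$
By (10) and (11), $\mathbb E\sum_{\text{rounds}}s_k\lesssim\Psi_B$.

Stop the martingale $p_i$ just before $i$ is revealed, or at the end of the procedure, and call its final value $p_i^*$. Let $V_i=\mathbb E\sum(p_i'-p_i)^2/u_i$, where the sum is over its steps. Then
$$\sum_iV_i=\mathbb E\sum_{\text{rounds}}\frac{u_k}{w_k}s_k\lesssim\Psi_B. \tag{12}$$
As long as $i$ is active, $u_i\le2\pi_i$. Chebyshev's inequality therefore gives $\pi_i\,\mathbb P(i\text{ is frozen in step 1})\le8V_i/\varepsilon^2$. Thus the final frozen set $\mathcal F$ satisfies $\mathbb E\pi(\mathcal F)\lesssim\Psi_B$.

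Let $\mathrm{kl}$ denote binary relative entropy. We claim that
$$\mathbb E\,\mathrm{kl}(p_i^*\|\pi_i)\le(1+\varepsilon^{-1})V_i. \tag{13}$$
The function $\psi(p,u)=p\log(u/\pi_i)+p^2/u-p$ dominates $p\log(p/\pi_i)$ and vanishes at $(\pi_i,\pi_i)$. It decreases in $u$ when $u\le p$, and a martingale step in $p$ raises it by $\mathbb E(p'-p)^2/u$ on average. So $\mathbb E\,p_i^*\log(p_i^*/\pi_i)\le V_i$. The other term of $\mathrm{kl}$ has expectation at most $\mathbb E(p_i^*-\pi_i)^2/(1-\pi_i)\le V_i/\varepsilon$. This proves (13).

By the chain rule for relative entropy,
$$D=\sum_i\mathbb E\,\mathrm{kl}(p_i^*\|\pi_i)+\mathbb ED^*,$$
where $D^*$ is the entropy deficit of the final conditional law of $X_{\mathcal F}$. By negative association, this law gives a sample $S$ probability at most $\prod_{i\in S}p_i^*$. Its entropy is thus at least $\sum_{\mathcal F}p_i^*\log(1/p_i^*)$, so $D^*\le\sum_{\mathcal F}p_i^*$. Finally $p\le2\pi_i+2\,\mathrm{kl}(p\|\pi_i)$, because $\mathrm{kl}(p\|\pi_i)\ge(\sqrt p-\sqrt{\pi_i})^2$. By (12) and (13), $D\lesssim\Psi_B$. This completes the proof of Theorem 1. $\square$

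## 5 Applications to sampling

We return to the notation of Section 2. For symmetric designs the convex program becomes a formula in the eigenvalues $\lambda_1,\dots,\lambda_N$ of $R$.

**Corollary 1** *Under the assumptions of Theorem 1,*
$$D\lesssim\min_{y\ge0}\Big\{ny-\sum_j\log(1-e^{-y}\lambda_j)\Big\}.$$
*The two sides are of the same order if the $\pi_i$ and $\pi_{ij}$ are invariant under a transitive group of permutations.*

*Proof.* Restrict the minimum in $\Lambda$ to constant vectors. In the transitive case nothing is lost, since by convexity we may average over the group. $\square$

Since $\mathrm{tr}R=0$, we may replace $-\log(1-x)$ by $-\log(1-x)-x$ in this sum. On $[-1,1-\gamma]$ the latter function is $O(x^2\log(2/\gamma))$. Taking $y=0$ and using (10), we get $M\lesssim D\lesssim M\log(2/\gamma)$ whenever $\|R\|\le1-\gamma$. Taking $y=\min(1,M/n)$, we get in all cases
$$D\lesssim M\log(2+n/M). \tag{14}$$

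The sum $M$ of squared correlations does not by itself determine the order of $D$. Draw $s$ units out of $2s$ in each of $m$ strata; then $M\asymp m$ and $D\asymp m\log(2s)$. Now replace each indicator, with probability $1/2$, by a fair coin. The new design is SR, it has the same $n$, and still $M\asymp m$. But $\|R\|=1/4$, so $D\asymp m$.

Here are three further applications.

**Designs satisfying Hájek's approximation.** Hájek (1964) showed that conditional Poisson sampling satisfies
$$c_{ij}=(1+o(1))\frac{v_iv_j}{\sum_lv_l}\quad\text{uniformly in } i\ne j. \tag{15}$$
For SR designs this approximation in turn forces high entropy, with a sharp constant.

**Theorem 2** *Consider a sequence of strongly Rayleigh fixed size designs with $N\to\infty$ and $\varepsilon\le\pi_i\le1-\varepsilon$ that satisfy* (15). *Then*
$$\tfrac12\log N-O(1)\le D\le(\tfrac32+o(1))\log N .$$
*If the designs are determinantal with real symmetric kernels, then $D=(\frac32+o(1))\log N$.*

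Simple random sampling of $N/2$ units attains the lower bound. If $S$ is a symmetric conference matrix of order $N$, for instance Paley's, then the kernel $\frac12(I+S/\sqrt{N-1})$ attains the upper bound. These two designs have identical $\pi_i$ and $\pi_{ij}$. So no function of these probabilities determines $D$ to within a factor less than 3.

*Proof.* Poisson sampling gives the required size with probability $O(N^{-1/2})$, which proves the lower bound.

For the rest, fix $\eta\in(0,1/2)$, then an integer $q\ge2+4/\eta$, then a small $\gamma>0$, and let $N$ be large. Implied constants depend only on $\varepsilon$, except that $C_q,C_q'$ may also depend on $q$. Reveal the units in uniformly random order. When a set $U$ of $m$ units remains, use the current $c_{ij}$ and the original $v_i$ to define
$$Q=\big(c_{ij}/\sqrt{v_iv_j}\big)_{i,j\in U},\qquad s_i=(Q^2)_{ii},\qquad t_i=(Q^3)_{ii},\qquad \sigma=\mathrm{tr}Q^2.$$
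Let $Z$ be the sum of the matrices $\xi\Gamma$ of the steps so far, padded with zeros. Stop as soon as $m\le N^\eta$, or $\|Z\|>\gamma$, or $\max_is_i>N^{-\eta/2}$. Call the stop *regular* if only the first condition holds.

*The covariance before stopping.* By (1) and induction, the current covariance is the Schur complement onto $U$ of the original covariance plus $Z$. Both summands annihilate constant vectors. By (15) and $\|Z\|\le\gamma$, their sum is within a factor $1+O(\gamma)$ of the quadratic form $x\mapsto\min_a\sum_iv_i(x_i-a)^2$. Schur complements preserve this comparison and simply restrict the sum to $U$. Hence $w_i=(1+O(\gamma))v_i$ and $\|Q-\phi\phi^T\|=O(\gamma)$, where $\phi$ is the unit vector proportional to $(\sqrt{v_i})_{i\in U}$. Since $\sum_jc_{ij}=w_i$, we also have $(Q\phi)_i=O(m^{-1/2})$. It follows that
$$\mathrm{tr}Q^3=1+O(\gamma\sigma),\qquad t_i\lesssim 1/m+\gamma s_i. \tag{16}$$

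*The stop is regular with high probability.* By (2), $\Gamma^2\preceq(\max_ib_i)\,\mathrm{diag}(b)$, and $\max_ib_i\lesssim N^{-\eta/4}$. So the matrix martingale $Z$ has increments of norm $O(N^{-\eta/4})$ and predictable quadratic variation of norm $O(N^{-\eta/4}\log N)$. Freedman's inequality for matrices (Tropp (2011)) bounds the probability that $\|Z\|$ ever exceeds $\gamma$ by $2N\exp(-\Omega(\gamma^2N^{\eta/4}/\log N))$.

When $k\ne i$ is revealed, row $i$ of $Q$ loses one entry and changes by a vector $e$. By (1) and (3),
$$|e|^2\lesssim Q_{ik}(Q^2)_{ik}+Q_{ik}^2s_k\lesssim N^{-\eta/4}s_i ,$$
and the expected inner product of $e$ with the row is $O(Q_{ik}(Q^2)_{ik})$. Put $Y_q=\sum_is_i^q$. By Taylor's formula, (16) and Young's inequality, the expected change of $Y_q$ in one step is at most
$$-\frac{Y_q}m+\frac{C_q}m\sum_is_i^{q-1}\Big(\frac1m+\gamma s_i\Big)\le C_q'm^{-q},$$
provided that $\gamma$ is small. At the stop we thus have $\mathbb EY_q\le C_q''N^{\eta(1-q)}$. By Markov's inequality, the stop is regular except with probability $C''_qN^{-2}+o(N^{-2})$.

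The same estimate holds with exponent 2 in place of $q$. As $\sigma^2\le mY_2$, and $\sigma=O(N)$ always, it gives $\mathbb E\sigma=O(1)$ at the stop. By (14), the conditional law at the stop therefore has expected deficit $O(\eta\log N)$.

*Counting the entropy.* Revealing $k$ lowers the expected deficit by
$$\sum_{i\ne k}I(X_i;X_k)=(\tfrac12+O(\gamma))s_k.$$
Therefore
$$D=(\tfrac12+O(\gamma))\,\mathbb E\sum_{\text{steps}}\frac\sigma m+O(\eta\log N). \tag{17}$$
By (1) and (3), revealing $k$ changes $\sigma$ in expectation by at most $-2s_k+6t_k+O(\gamma s_k)$. For real symmetric kernels this is an equality, by the last assertion of Proposition 2 and because that class is closed under conditioning (Lyons (2003)). Averaging over $k$ and using (16), the expected change is at most $(6-2\sigma+O(\gamma\sigma))/m$, again with equality in the real determinantal case.

Since $\mathbb E\sigma=O(1)$ at the start and at the stop, summing over the steps gives
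$$\mathbb E\sum_{\text{steps}}\frac\sigma m\le(3+O(\gamma))(1-\eta)\log N+O(1),$$
with equality in that case. Insert this in (17), and let $N\to\infty$, then $\gamma\to0$, then $\eta\to0$. $\square$

**Random hypertrees.** Theorem 1 also applies outside survey sampling. Kalai (1983) showed that the weights $|H_{d-1}(T)|^2/m^{\binom{m-2}d}$ define a probability measure on the $d$-dimensional hypertrees $T$ with $m$ vertices. This is a determinantal sample of $n=\binom{m-1}d$ faces. Mészáros (2025) proved that $n^{-1}\log|H_{d-1}(T)|$ converges in probability to a constant $\tau_d$, and that
$$\tfrac12\log\tfrac{d+1}e\le\tau_d\le\tfrac12\log(d+1).$$

**Corollary 2** *There are absolute constants $0<a<a'$ such that for all $d\ge2$,*
$$\frac a{d^2}\le\tau_d-\frac12\log\frac{d+1}e\le\frac{a'}{d^2}.$$

*Proof.* The kernel has diagonal entries $(d+1)/m$, entries $\pm1/m$ for faces that share a $(d-1)$-face, and zeros elsewhere; see Mészáros (2025), Lemma 7. So we may take $\varepsilon=1/2$ for large $m$. Computing the entropy from Kalai's weights gives
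$$D=2\,\mathbb E\log|H_{d-1}(T)|-n\log\tfrac{d+1}e+o(n).$$
By Kalai's bound $|H_{d-1}(T)|\le(d+1)^{n/2}$, it follows that $D/n\to2\tau_d-\log\frac{d+1}e$.

The matrix $R$ is the transition matrix of simple random walk on the Johnson graph. Its eigenvalues are $1-\frac{j(m+1-j)}{(d+1)(m-d-1)}$, with multiplicities $\binom mj-\binom m{j-1}$, for $0\le j\le d+1$. Thus $M\sim n/(d+1)^2$, and (10) gives the lower bound. For the upper bound take $y=1/m$ in Corollary 1, with $-\log(1-x)-x$ as the summand. The eigenvalue with $j=d$ tends to $1/(d+1)$ and contributes $O(n/d^2)$. All other terms contribute $o(n)$. $\square$

**Pivotal sampling in random order.** In the ordered pivotal method of Deville & Tillé (1998), the units are processed in turn. At most one processed unit is undecided, and its conditional inclusion probability is the fractional part of the current partial sum of the $\pi_i$. An independent coin decides whether this unit or the next one is settled.

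Brändén & Jonasson (2012) proved that the method is SR for every fixed order. They suggested a random order as a way to raise its entropy, and conjectured that the result is still SR. Kramer *et al.* (2011) showed that other rules for pairing the units can destroy negative association. The conjecture also fails, so Theorem 1 does not cover this design in general.

**Proposition 4** *Let $\pi=(a,1-a,a^2,1-a^2,\frac12,\frac12)$ with $a>0$ sufficiently small. Then pivotal sampling in uniformly random order is not strongly Rayleigh.*

*Proof.* Let $q_{ij}$ be the probability that the sample meets $\{1,2,3,4\}$ in exactly $\{i,j\}$. For an SR design, $\sum q_{ij}z_iz_j$ is stable by Proposition 1(b). Proposition 1(a) at $z_1=z_2=0$ gives a nonnegative quadratic form in $z_3,z_4$, and its discriminant yields
$$\big(\sqrt{q_{13}q_{24}}-\sqrt{q_{14}q_{23}}\big)^2\le q_{12}q_{34}. \tag{18}$$
For every order, $q_{12},q_{34}\le a^2$ and $q_{24}=1-O(a)$.

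Fix an order. Let $\chi$ be the indicator that units 1 and 2 both precede, or both follow, units 5 and 6. Let $\chi'$ be the indicator that 3 and 4 are adjacent and that the $\pi_i$ preceding them have an integer sum. We claim that
$$q_{14}=\chi a+O(a^2),\qquad q_{23}=\chi'a^2+O(a^3). \tag{19}$$

The number selected among the first $j$ units is always a rounding of the $j$th partial sum. Hence if $\chi=1$, then $X_1+X_2=1$ except with probability $O(a^2)$. If $\chi'=1$, then $X_3+X_4=1$, and $X_3$ is independent of the other four units. This proves (19) in these cases.

For the other cases, call the value 1 *rare* for units 1 and 3, and the value 0 rare for units 2 and 4. Consider one of the pairs $\{1,2\}$, $\{3,4\}$, whose rare values have probability $s$. Suppose that at some moment between their arrivals the partial sum is at distance at least $\rho$ from the integers. At that moment, the conditional probability that the earlier unit is rare is either $0$ or at least $\rho$. The outcome for the later unit is independent of the history so far. So both are rare with probability at most $s^2/\rho$. If $\chi=0$, this applies to $\{1,2\}$ with $\rho=1/4$. If $\chi'=0$, it applies to $\{3,4\}$ with $\rho=a-a^2$. This proves (19).

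Each fixed order is SR, so (18) and (19) give $q_{13}=\chi\chi'a^3+o(a^3)$. If the average over all orders satisfied (18) for arbitrarily small $a$, we would get $\mathbb E\chi\chi'=\mathbb E\chi\,\mathbb E\chi'$.

Now $\mathbb P(\chi=1)=1/3$. Units 3 and 4 both fall in a given one of the five gaps formed by the other units with probability $1/15$. Three of the gaps have an integer partial sum if $\chi=1$, and two do if $\chi=0$. Hence $\mathbb E\chi\chi'=1/15$, while $\mathbb E\chi\,\mathbb E\chi'=7/135$. $\square$
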